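# How to Teach a Linear Separator: On Curriculum Learning beyond Axis-Parallel Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far from the decision boundary a teacher should place her examples when she attends only to the relevant feature. Khan, Zhu and Mutlu answered this question for a Gibbs learner restricted to axis-parallel thresholds and left arbitrary linear separators open. We solve the latter problem in the limit of large dimension $d$. For every budget of $\alpha d$ examples with $0<\alpha<2$, we determine the smallest achievable risk and all asymptotically optimal teachers. They balance the classes and place almost all examples at a single distance from the boundary. This distance is the largest possible when $\alpha\le 1/6$. As $\alpha\uparrow2$ it vanishes like $(2-\alpha)^{5/6}$, and the risk vanishes like $(2-\alpha)^{1/6}$. The easy-to-hard principle thus holds across budgets, but no single sequence is optimal at all of them.

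## 1 Introduction

A teacher who knows a concept must still decide which examples to show. The teaching dimension model [9] recommends examples next to the decision boundary, while curriculum learning [2] recommends starting far from it. Khan, Zhu and Mutlu [11] observed the second behavior in human teachers and explained it by the presence of irrelevant features. Their theorem assumes that each of the learner's hypotheses uses a single feature. They raised the extension to arbitrary linear separators in their footnote 2.

The extension changes the problem considerably. An axis-parallel version space is a union of intervals, and the teacher affects it through two numbers only. A version space of linear separators is a random polyhedral cone that depends on the position of every example.

This paper makes two contributions. (i) We minimize the risk over *all* choices of the relevant feature for $\alpha d$ examples. The problem reduces to an explicit maximization in one variable, and every optimal teacher is symmetric and uses one distance (Theorem 6). (ii) We locate that distance. It is extreme for short sequences (Theorems 1 and 7a), and it reaches the boundary at two examples per dimension, at a rate that we find with its exact constant (Theorem 7b).

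## 2 Earlier Models of Teaching by Difficulty

We first review the result of [11]. Instances lie in $[0,1]^d$, the label thresholds the first coordinate at $1/2$, and the learner draws a consistent axis-parallel threshold uniformly. Let $c$ be the total length of the consistent intervals in the irrelevant dimensions. The best pair of examples is symmetric about the boundary, at distance $(\sqrt{c^2+2c}-c)/2$. This distance tends to $1/2$ as $d\to\infty$, and it shrinks as further examples reduce $c$.

For linear separators, the closest work is that of Derényi, Geszti and Györgyi [6]. They exclude a layer around the boundary from the training distribution and optimize its width by non-rigorous methods of statistical mechanics. They conclude that easy examples are best when examples are few. Sorscher et al. [20] reach a similar conclusion for pruned data and the maximum-margin learner, using the replica method. The qualitative passage from easy to hard is due to these authors. Our analysis is rigorous, and it optimizes over all distributions of labels and distances rather than a parametric family.

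Other work treats different teachers or learners. Liu and Zhu [13] let the teacher design every coordinate. Kolossov et al. [12] and Dohmatob et al. [7] analyze data selection for learners that minimize a convex loss. Cui et al. [5] numerically optimize selection schedules for an online learner. Chen and El Alaoui [4] study uniformly random consistent separators under fixed data distributions.

One step of our proof derives fixed-point equations of the type introduced by Gardner [8]. We use the leave-one-out method [14], with concentration supplied by log-concavity as in [18, 1, 17]. That method is not new. We include the derivation because we need it for hard constraints, uniform features and an arbitrary teacher.

## 3 A Theoretical Account of Teaching Linear Separators

### 3.1 Setting and Assumptions

We keep the task and the teacher of [11]. Instances lie in $[0,1]^d$ and have label $y=\operatorname{sgn}(x_1-\frac12)$. The teacher chooses the first coordinates $x_{11},\dots,x_{t1}\neq\frac12$ of $t$ examples. All other coordinates are independent and uniform, and test instances are uniform on the cube.

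The learner now entertains every affine separator. Put $n=d+1$ and standardize the features:
$$\tilde x=\big(1,\sqrt{12}(x_1-\tfrac12),\dots,\sqrt{12}(x_d-\tfrac12)\big).$$
A hypothesis $w=(w_0,w_1,w_\perp)\in\mathbb R^n$ predicts $\operatorname{sgn}\langle w,\tilde x\rangle$. Write $\xi_i=y_i\tilde x_i=(y_i,m_i,z_i)$. The *margin* $m_i=\sqrt{12}\,|x_{i1}-\frac12|$ lies in $(0,\sqrt3]$, and the $z_i$ are independent and uniform on $[-\sqrt3,\sqrt3]^{d-1}$. Extreme examples have margin $\sqrt3$.

The version space is the cone $V=\{w:\langle\xi_i,w\rangle\ge0\text{ for all }i\}$. The Gibbs learner draws a unit vector of $V$ uniformly. Equivalently, it draws $w$ from $\mu=\gamma(\cdot\mid V)$, where $\gamma$ is the standard Gaussian measure. Since $V$ is a cone, $|w|^2\sim\chi_n^2$ under $\mu$. The risk is
$$R=\mathbb E\,\mathbb E_\mu\operatorname{err}(w),\qquad \operatorname{err}(w)=\mathbb P\big(yw_0+Uw_1+\langle z,w_\perp\rangle<0\big).$$
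Here $y$ is a fair sign, $U$ is uniform on $[0,\sqrt3]$, $z$ is distributed as $z_i$, and the three are independent.

Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. We set $\phi_0=\phi(0)$ and
$$\lambda=\phi/\Phi,\qquad h(x)=x+\lambda(x),\qquad\psi=\lambda h=-\lambda'.$$
A $N(x,1)$ variable conditioned to be positive has mean $h(x)$ and variance $h'(x)=1-\psi(x)$. Hence $h$ is positive and increasing, and $0<\psi<1$.

We use five published results.

- **Brascamp–Lieb [3].** If $\mu$ is $\gamma$ conditioned on a convex set of positive measure, then $\operatorname{Var}_\mu f\le\mathbb E_\mu|\nabla f|^2$.
- **Prékopa [16].** Marginals of log-concave functions are log-concave.
- **Šidák [19].** The Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.
- **Oymak–Tropp [15, Theorem II].** Let $\Pi$ be a $k\times t$ matrix with independent entries uniform on $[-\sqrt3,\sqrt3]$, where $k\to\infty$ and $t/k$ has a finite positive limit. Let $E$ be a closed subset of the unit ball, and let $W=\mathbb E\min_{u\in E}(\sqrt k|u|+\langle g,u\rangle)$ with $g$ standard Gaussian. If $\liminf W/\sqrt k>0$, then $\min_{u\in E}|\Pi u|\ge W/2$ with probability tending to one.
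- **Wendel [21].** If $t$ iid symmetric vectors in $\mathbb R^d$ are almost surely in general position, they lie in a common halfspace through the origin with probability $2^{1-t}\sum_{k<d}\binom{t-1}{k}$.

We also record two elementary estimates. Comparing characteristic functions factor by factor gives
$$\big|\mathbb Ee^{\mathrm i\langle z,v\rangle}-e^{-|v|^2/2}\big|\le C\sum_jv_j^4.\tag{1}$$
Let $\bar w=\mathbb E_\mu w$, and let $u,u'$ be independent copies of $w-\bar w$. The Brascamp–Lieb inequality gives
$$\operatorname{Cov}(u)\preceq I,\qquad\mathbb E_\mu u_j^4\le5,\qquad\operatorname{Var}_\mu|u|^2\le4n,\qquad\mathbb E_\mu\langle u,u'\rangle^2\le n.\tag{2}$$
By the first bound and Cauchy–Schwarz, conditioning $\mu$ on an event of probability $p$ moves its mean by at most $p^{-1/2}$.

### 3.2 Short Teaching Sequences should be Extreme

We begin with a fixed number of examples, which includes the case $t=2$ of [11].

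**Theorem 1.** *For fixed $t$ and $d\to\infty$, uniformly over teachers,*
$$R=\frac12-\frac{3}{\pi d}\sum_{i=1}^t\Big|x_{i1}-\frac12\Big|+o(1/d).$$

*Proof.* Let $N=yw_0+\langle z,w_\perp\rangle$. By symmetry of $N$,
$$g(w):=\tfrac12-\operatorname{err}(w)=\tfrac12\operatorname{sgn}(w_1)\,\mathbb P(|N|<U|w_1|).$$
Outside a set whose Gaussian measure is smaller than any power of $1/n$, we have $\|w\|_\infty\le\log n$ and $\big||w|^2/n-1\big|\le n^{-1/4}$. For such $w$, the variable $\langle z,w_\perp\rangle/\sqrt n$ is asymptotically standard normal by (1). Its density is log-concave and therefore converges locally uniformly. Thus $g(w)=(1+o(1))\frac{\sqrt3}{2}\phi_0w_1/\sqrt n$, uniformly over these $w$.

Let $V'$ be the reflection of $V$ in $\{w_1=0\}$. For any $f$ odd in $w_1$, we have $\int_Vf\,d\gamma=\int_{w_1>0}f\,(\mathbf 1_V-\mathbf 1_{V'})\,d\gamma$. Since $\mathbf 1_V\ge\mathbf 1_{V'}$ on $\{w_1>0\}$, the relative error passes through the integral:
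$$\int_Vg\,d\gamma=(1+o(1))\frac{\sqrt3\,\phi_0}{2\sqrt n}\int_Vw_1\,d\gamma+o(1/n).$$

Given the examples, $S_i=(y_iw_0+\langle z_i,w_\perp\rangle)/\sqrt n$ are jointly Gaussian under $\gamma$. By Hoeffding's inequality, their covariance is $I+o(1)$ except with probability $o(1/n)$. Put $p(v)=\gamma(S_i\ge-m_iv/\sqrt n\text{ for all }i)$. Then $\sqrt n\,p'$ is uniformly bounded, and $\sqrt n\,p'(v)=2^{1-t}\phi_0\sum_i m_i+o(1)$ for each $v$. Finally, $\int_Vw_1\,d\gamma=\mathbb Ep'(Z)$ and $\gamma(V)=2^{-t}+o(1)$. So $\frac12-R=\sqrt3\,\phi_0^2\sum_im_i/n+o(1/n)$, which is the claim. $\square$

Extreme examples are therefore optimal to leading order. Each one gains only $O(1/d)$, so we turn to sequences whose length is proportional to $d$.

### 3.3 Three Equations Govern Long Teaching Sequences

In this section $t/d\to\alpha\in(0,2)$. The margins are positive and bounded by a constant, which for later use may exceed $\sqrt3$. Define the learner's *state* $(r_0,r,s,\sigma)$ by
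$$r_0=\frac{\bar w_0}{\sqrt n},\qquad r=\frac{\bar w_1}{\sqrt n},\qquad s=\frac{|\bar w_\perp|}{\sqrt n},\qquad\sigma^2=\frac{\mathbb E_\mu|w-\bar w|^2}{n}=1-r_0^2-r^2-s^2.$$

The function $F(u)=\log\gamma\{w:\langle\xi_i,w\rangle+u_i\ge0\text{ for all }i\}$ is finite and nondecreasing on $\mathbb R^t$. It is concave by Prékopa's theorem. Let $\ell\ge0$ be its supergradient of least norm at $0$. Then
$$\bar w=\sum_i\ell_i\xi_i,\qquad0\le\ell_i\langle\xi_i,\bar w\rangle\le1.\tag{3}$$
The identity follows by differentiating $F((\langle\xi_i,v\rangle)_i)=\log\gamma(V-v)$ at $v=0$. The inequality follows by integrating $\mu(\langle\xi_i,w\rangle\ge x)=e^{F(-xe_i)-F(0)}\le e^{-\ell_ix}$ over $x>0$. In particular, $r\ge0$.

**Lemma 2.** *There are $C,\sigma_0>0$, depending only on $\alpha$, such that with probability tending to one, $|\ell|\le C$, $\sigma\ge\sigma_0$ and $\|\bar w_\perp\|_\infty\le\log n$.*

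*Proof.* For the set $E$ of nonnegative unit vectors, $W\ge\sqrt k-\sqrt{t/2}$. Split the irrelevant coordinates into a fixed number of nearly equal blocks, so small that deleting any one leaves $k$ coordinates with $\lim t/k<2$. Apply the Oymak–Tropp theorem once per block. For some $c=c(\alpha)>0$, with probability tending to one,
$$\Big|\sum_iu_iz_i\Big|\ge c\sqrt n\,|u|\quad\text{for all }u\ge0,\tag{4}$$
and (4) remains true after deleting any one coordinate. Since $|\bar w|\le\sqrt n$, (3) gives $|\ell|\le1/c$.

By (4), the convex hull of the $z_i$ is at distance at least $c\sqrt{n/t}\ge c/2$ from the origin. So some unit vector $v$ has $\langle z_i,v\rangle\ge c/2$ for all $i$. Let
$$S=\{u\in\mathbb R^d:|\langle(y_i,z_i),u\rangle|\le c\sqrt n/2\text{ for all }i\}.$$
Then $V$ contains every $w$ with $w_1\ge0$ and $(w_0,w_\perp)\in S+(0,\sqrt n\,v)$. Translating a symmetric set by $x$ multiplies its Gaussian measure by at least $e^{-|x|^2/2}$. Šidák's inequality therefore gives
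$$\gamma(V)\ge\tfrac12e^{-n/2}\,\mathbb P\big(|Z|\le c/\sqrt{12}\big)^t.$$
The differential entropy of $\mu$ equals $\frac n2\log(2\pi e)+\log\gamma(V)$ and is at most $\frac n2\log(2\pi e\sigma^2)$. Hence $\sigma\ge\gamma(V)^{1/n}\ge\sigma_0$.

Fix an irrelevant coordinate $j$, and let $F^{[j]},\ell^{[j]}$ refer to the model without it. Under $\mu$, the density of $w_j$ is proportional to $e^{-x^2/2+f(x)}$, where $f(x)=F^{[j]}(x(z_{ij})_i)$. The function $f$ is concave, with supergradient $D_j=\sum_i\ell_i^{[j]}z_{ij}$ at $0$. Integration by parts gives
$$\mathbb E_\mu w_j^2=1+\mathbb E_\mu[w_jf'(w_j)]\le1+D_j\bar w_j,$$
so $|\bar w_j|\le1+|D_j|$. The vector $\ell^{[j]}$ is independent of $(z_{ij})_i$, and it has norm at most $1/c$ on the event above. Hoeffding's inequality and a union bound over $j$ finish the proof. $\square$

Let $\nu$ be a law of $(y,m)$. We call a state a *solution for $\nu$* if $\sigma\ge\sigma_0$ and
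$$r_0\sigma=\alpha\,\mathbb E[y\lambda(X)],\qquad r\sigma=\alpha\,\mathbb E[m\lambda(X)],\qquad1-\sigma^2=\alpha\,\mathbb E\psi(X),\tag{5}$$
where $X=(yr_0+mr+sZ)/\sigma$ and $(y,m)\sim\nu$ is independent of $Z$. The solutions form a compact set. With $y$ now a fair sign, also define
$$\mathcal E(r_0,r)=\mathbb P\Big(yr_0+Ur+\sqrt{1-r_0^2-r^2}\,Z<0\Big).$$

**Theorem 3.** *If the empirical law of $(y_i,m_i)$ converges to $\nu$, then the distance from the state to the set of solutions for $\nu$ tends to zero in probability. Moreover, $R=\mathbb E\,\mathcal E(r_0,r)+o(1)$.*

*Proof.* Superscripts $(i)$ and $(ij)$ indicate that those examples are left out. Lemma 2 applies to these shorter sequences too. The estimates below hold along every choice of indices $i\neq j$, and hence uniformly in them. We use repeatedly that $\mathbb E_{z_i}\langle\xi_i,v\rangle^2\le C|v|^2$ for fixed $v$.

*Leaving out one example.* For $w\sim\mu^{(i)}$, write
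$$\frac{\langle\xi_i,w\rangle}{\sqrt n}=\sigma^{(i)}X_i+T,\qquad X_i=\frac{\langle\xi_i,\bar w^{(i)}\rangle}{\sigma^{(i)}\sqrt n}.$$
Since $\mu^{(i)}$ is independent of $z_i$, both $X_i$ and $\mathbb E_{\mu^{(i)}}T^2$ are $O_P(1)$.

Let $\chi(\theta)=\mathbb E_{\mu^{(i)}}e^{\mathrm i\theta T}$, and let $u,u'$ be independent centered draws from $\mu^{(i)}$. Apply (1) to $\theta u_\perp/\sqrt n$ and to $\theta(u-u')_\perp/\sqrt n$. Together with (2), this gives
$$\mathbb E_{z_i}\chi(\theta)=e^{-(\theta\sigma^{(i)})^2/2}+o(1),\qquad\mathbb E_{z_i}|\chi(\theta)|^2=e^{-(\theta\sigma^{(i)})^2}+o(1).$$
So $\chi(\theta)-e^{-(\theta\sigma^{(i)})^2/2}\to0$ in mean square for each $\theta$. By the continuity theorem, the law of $T$ given the examples is within $o_P(1)$ of $N(0,(\sigma^{(i)})^2)$ in Kolmogorov distance. Consequently, up to errors $o_P(1)$,
$$\mu^{(i)}(\langle\xi_i,w\rangle\ge0)=\Phi(X_i),\qquad\frac{\langle\xi_i,\bar w\rangle}{\sqrt n}=\sigma^{(i)}h(X_i),\qquad\sqrt n\,\ell_i=\frac{\lambda(X_i)}{\sigma^{(i)}}.\tag{6}$$
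The second relation uses the second-moment bound on $T$. For the third, $\sqrt n\,\ell_i$ is a supergradient at $0$ of the concave function $x\mapsto\log\mu^{(i)}(\sigma^{(i)}X_i+T+x\ge0)$. It lies between the difference quotients at $\pm x$, and we let $d\to\infty$ and then $x\to0$.

*Leaving out two examples.* By the first relation in (6) and the remark after (2), $|\bar w-\bar w^{(i)}|=O_P(1)$. Likewise $|\bar w^{(i)}-\bar w^{(ij)}|=O_P(1)$. Thus the states of $\mu,\mu^{(i)},\mu^{(ij)}$ differ by $o_P(1)$. Because $\bar w^{(i)}-\bar w^{(ij)}$ is independent of $z_i$,
$$X_i=\frac{\langle\xi_i,\bar w^{(ij)}\rangle}{\sigma^{(ij)}\sqrt n}+o_P(1),$$
and similarly for $X_j$. Given the other examples, these two leading terms are independent. By (1) and Lemma 2, each is asymptotically normal, with the mean and variance that $X$ has given $(y,m)$.

For bounded Lipschitz $f$, put
$$\Delta_i=f(X_i)-\mathbb E_Zf\big((y_ir_0+m_ir+sZ)/\sigma\big).$$
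The preceding paragraph shows that $\mathbb E\Delta_i\Delta_j\to0$. Hence $t^{-1}\sum_ic_i\Delta_i\to0$ in probability for any bounded deterministic weights $c_i$.

*Summing over examples.* By (3),
$$r_0=\frac1n\sum_iy_i\sqrt n\,\ell_i,\qquad r=\frac1n\sum_im_i\sqrt n\,\ell_i,\qquad1-\sigma^2=\frac1n\sum_i\ell_i\langle\xi_i,\bar w\rangle.$$
The terms of the last sum lie in $[0,1]$. Multiply the first two identities by $\sigma$ and truncate $\sigma\sqrt n\,\ell_i$ at a level $J$. This changes their right sides by $O(|\ell|^2/J)=O(1/J)$. Apply (6) and the averaging statement with $f=\min(\lambda,J)$ and $f=\psi$, and let $J\to\infty$. Equations (5) then hold up to $o_P(1)$. The first claim follows by compactness.

Finally, for $w\sim\mu$, (2) and Lemma 2 give
$$\big(w_0/\sqrt n,\;w_1/\sqrt n,\;|w_\perp|^2/n\big)=(r_0,\;r,\;1-r_0^2-r^2)+o_P(1)$$
and $\sum_{j\ge2}w_j^4=o_P(n^2)$. Since $1-r_0^2-r^2\ge\sigma_0^2$, (1) yields $\operatorname{err}(w)=\mathcal E(r_0,r)+o_P(1)$. $\square$

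### 3.4 A Single Distance from the Boundary is Optimal

We now optimize over $\nu$. Define
$$L(a,b)=\mathbb E\lambda(a+bZ),\qquad Q(a,b)=\mathbb E\lambda(a+bZ)^2,\qquad\Psi(a,b)=\mathbb E\psi(a+bZ).$$
From $\lambda^2=\psi-x\lambda$ and Gaussian integration by parts,
$$Q=(1+b^2)\Psi-aL.\tag{7}$$
Given a solution, put $A=(yr_0+mr)/\sigma$ and $b=s/\sigma$. Equations (5) and (7) imply
$$r_0^2+r^2=\alpha\,\mathbb E[A\,L(A,b)],\qquad b^2=\alpha\,\mathbb EQ(A,b),\qquad\sigma^2=\frac{1-r_0^2-r^2}{1+b^2}.\tag{8}$$
The next lemma will show that neither a spread in $A$ nor a nonzero intercept $r_0$ can help the teacher.

**Lemma 4.**

*(a) We have $0<\lambda''<\lambda h^2$. For fixed $b>0$, $Q$ decreases strictly from $\infty$ to $0$ as $a$ runs over $\mathbb R$, and both $L$ and $aL$ are strictly concave functions of $Q$.*

*(b) $\mathcal E(0,r)$ is strictly decreasing in $r\ge0$. If $r>0$ and $r_0\ne0$, then $\mathcal E(r_0,r)>\mathcal E(0,r)$.*

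*Proof.* We use the cut criterion of Karlin and Novikoff [10]. Let $f,g$ be densities on $(0,\infty)$ with equal means and with $\log(f/g)$ strictly concave. Then $f-g$ has sign pattern $-,+,-$. Subtracting the chord through the two crossing points shows that $\int\varphi f<\int\varphi g$ for every integrable convex $\varphi$ that is not affine.

(a) Condition $N(x,1)$ to be positive and divide by $h(x)$. The result has mean one, variance $h'/h^2$, and a quadratic log-density with leading coefficient $-h(x)^2/2$. Since $h$ increases, the criterion shows that $h'/h^2$ decreases. Comparison with the exponential density shows that $h'/h^2<1$. Therefore $\lambda''=\lambda(h^2-h')$ lies in $(0,\lambda h^2)$, and
$$\frac{\lambda''}{\lambda\psi}=\frac h\lambda\Big(1-\frac{h'}{h^2}\Big)$$
is strictly increasing.

The claim about $Q$ holds because $\lambda$ decreases from $\infty$ to $0$. We have $Q_a=-2\mathbb E[\lambda\psi]$, $L_a=-\mathbb E\psi$ and $\Psi_a=-\mathbb E\lambda''$. So $dL/dQ$ and $d\Psi/dQ$ are the means of $1/(2\lambda)$ and $\lambda''/(2\lambda\psi)$ under the density proportional to $\lambda(x)\psi(x)e^{-(x-a)^2/(2b^2)}$. Both functions are strictly increasing, and these densities form an exponential family in $a$. Both slopes thus increase strictly with $a$, that is, decrease strictly with $Q$. Identity (7) transfers the concavity of $\Psi$ to $aL$.

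(b) Monotonicity follows from $\mathcal E(0,r)=\mathbb E\Phi(-Ur/\sqrt{1-r^2})$. Put $\tau^2=1-r_0^2-r^2$ and $N=yr_0+\tau Z$. Then
$$\mathcal E(r_0,r)=\tfrac12\,\mathbb E\min\big\{1,|N|/(\sqrt3\,r)\big\},\tag{9}$$
and the integrand is a concave function of $N^2$ that is not affine. The variables $N^2$ and $(1-r^2)Z^2$ have equal means. The logarithm of their density ratio at $x$ is an affine function plus $\log\cosh(r_0\sqrt x/\tau^2)$. This is strictly concave because $\tanh(u)/u$ decreases on $(0,\infty)$. The criterion gives the claim. $\square$

For each $a\ge0$, the equation
$$b^2=\alpha\,Q(a,b)\tag{10}$$
has exactly one positive root. To see this, let $H(x)=(\lambda(a+x)^2+\lambda(a-x)^2)^{1/2}$ and $q(x)=H(x)^2-2x^2/\alpha$. Then $2Q-2b^2/\alpha=\mathbb Eq(b|Z|)$. Since $H(0)>0$ and $H'<1<\sqrt{2/\alpha}$, the function $q$ changes sign once on $(0,\infty)$, from positive to negative. The laws of $b|Z|$ have strictly increasing likelihood ratios, so $\mathbb Eq(b|Z|)$ is negative to the right of any zero. It is positive at $b=0$, and negative for large $b$ because $Q/b^2\to1/2$.

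Call the root $b(a)$. It is continuous in $a$ and decreases strictly to $0$, because $Q$ does. For $a>0$, define
$$\rho(a)=\alpha\,a\,L(a,b(a)),\qquad M(a)=a\sqrt{\frac{1-\rho(a)}{\rho(a)\,(1+b(a)^2)}}.\tag{11}$$
Let $\nu_m$ be the law with a fair label and constant margin $m$.

**Lemma 5.** *We have $0<\rho<1$, the function $M$ is an increasing homeomorphism of $(0,\infty)$, and $\sqrt\rho/M$ is nonincreasing. For $m=M(a)$, every solution for $\nu_m$ has $r_0=0$, $r^2=\rho(a)$ and $mr/\sigma=a$.*

*Proof.* Consider a solution for $\nu_m$. Since $\lambda$ decreases, the right side of the first equation in (5) has the sign of $-r_0$, so $r_0=0$. The second equation gives $r>0$. With $a=mr/\sigma$, (8) becomes
$$b=b(a),\qquad r^2=\rho(a)<1,\qquad m=M(a).\tag{12}$$

We obtain the remaining claims from the finite-dimensional model. Fix alternating labels and the $z_i$, and let the common margin $m$ vary over $(0,\infty)$. Under $\mu$, the variable $v=mw_1$ has density proportional to $e^{-v^2/(2m^2)}$ times a function that does not depend on $m$. Hence $\frac{d}{dm}\mathbb E_\mu v^2=m^{-3}\operatorname{Var}_\mu(v^2)$. For $S=\mathbb E_\mu w_1^2$, this reads
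$$mS'=\operatorname{Var}_\mu(w_1^2)-2S\in[-2S,2S],$$
where the upper bound is the Brascamp–Lieb inequality. Thus $r_d(m)=\sqrt{S/n}\le1$ satisfies $|d\log r_d/d\log m|\le1$. Also $|r_d-r|\le n^{-1/2}$.

Enumerate the positive rationals. By Theorem 3, for each $k$ there are a dimension and a realization of the $z_i$ such that, at each of the first $k$ rationals $m$, the value $r_d(m)$ is within $1/k$ of the $r$-coordinate of a solution for $\nu_m$. By the Arzelà–Ascoli theorem, a subsequence of these functions converges to a continuous function $r(m)$, and $r(m)/m$ is nonincreasing. By compactness, $r(m)$ is the $r$-coordinate of a solution for $\nu_m$ for every $m>0$.

The corresponding value $a=a(m)$ satisfies
$$\frac a{\sqrt{1+b(a)^2}}=\frac{m\,r(m)}{\sqrt{1-r(m)^2}}.$$
The left side is continuous and strictly increasing in $a$, so $a(m)$ is continuous. It is injective because $M(a(m))=m$. As $m\to0$, we have $a(m)\le m/\sigma_0\to0$. As $m\to\infty$, we have $a(m)\to\infty$, since $m^2\le a^2/\rho(a)\le a/(\alpha\lambda(a))$ by convexity of $\lambda$. So $a(\cdot)$ is an increasing homeomorphism of $(0,\infty)$ with inverse $M$. All claims now follow from (12). $\square$

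The cube allows exactly the values $a\le a_{\max}:=M^{-1}(\sqrt3)$. Define
$$\rho^*=\max_{0<a\le a_{\max}}\rho(a),\qquad\mathcal M(\alpha)=\{M(a):0<a\le a_{\max},\ \rho(a)=\rho^*\}.$$
The maximum exists because $\rho(a)\to0$ as $a\to0$. We can now state the main result.

**Theorem 6.** *Let $t/d\to\alpha\in(0,2)$. The infimum of the risk over all teachers converges to*
$$R^*(\alpha)=\mathbb E\,\Phi\Big(-U\sqrt{\rho^*/(1-\rho^*)}\Big)\in(0,\tfrac12).$$
*A sequence of teachers has $R\to R^*(\alpha)$ if and only if every limit point of its empirical laws of $(y_i,m_i)$ is $\nu_m$ for some $m\in\mathcal M(\alpha)$.*

*Proof.* By passing to subsequences, we may assume that the empirical laws converge to some $\nu$ on $\{\pm1\}\times[0,\sqrt3]$. If $\nu=\nu_m$ with $m\in\mathcal M(\alpha)$, Theorem 3 and Lemma 5 give $R\to R^*$. By Theorem 3 and compactness, it remains to show that every solution for any $\nu$ has $\mathcal E(r_0,r)\ge R^*$, with equality only for these laws.

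If $r=0$, then $\mathcal E=1/2>R^*$. Let $r>0$, and take $A$ and $b>0$ as in (8). Choose $\bar a$ with $Q(\bar a,b)=\mathbb EQ(A,b)$. Lemma 4(a) and Jensen's inequality give
$$r_0^2+r^2\le\alpha\,\bar a\,L(\bar a,b),\qquad\mathbb EL(A,b)\le L(\bar a,b).\tag{13}$$
Both inequalities are strict unless $A$ is constant. The first forces $\bar a>0$. Then (8) gives $b=b(\bar a)$, so $r_0^2+r^2\le\rho(\bar a)$.

If $\bar a\le a_{\max}$, this shows $r^2\le\rho^*$. If $\bar a>a_{\max}$, put $\bar\sigma^2=(1-\rho(\bar a))/(1+b^2)$, so that $\sigma\ge\bar\sigma$ by (8). The second equation in (5), the bound $m\le\sqrt3$, (13) and Lemma 5 give
$$r\le\frac{\sqrt3\,\alpha L(\bar a,b)}{\bar\sigma}=\sqrt3\,\frac{\sqrt{\rho(\bar a)}}{M(\bar a)}\le\sqrt3\,\frac{\sqrt{\rho(a_{\max})}}{M(a_{\max})}\le\sqrt{\rho^*}.$$
In both cases $r^2\le\rho^*$, strictly unless $A$ is constant.

Lemma 4(b) now gives $\mathcal E(r_0,r)\ge\mathcal E(0,r)\ge R^*$. Equality requires that $r_0=0$, $r^2=\rho^*$ and $A$ be constant. In that case $m$ is constant, and the first equation in (5) gives $\mathbb Ey=0$. So $\nu=\nu_m$, and $m\in\mathcal M(\alpha)$ by Lemma 5. $\square$

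The symmetry that [11] proved for one pair of examples therefore extends to the whole teaching set. Class imbalance is strictly suboptimal, and so is any mixture of easy and hard examples. In particular, discarding a layer around the boundary from the data distribution is never optimal. Teaching at the boundary itself gives $r=0$ in (5), and hence chance performance for every $\alpha<2$.

A finite pool is enough to attain the optimum. If the pool is iid and its size divided by $d$ tends to infinity, then with high probability it contains $t$ instances within $o(1)$ of each optimal position. The teacher can select them by their first coordinates alone.

### 3.5 The Optimal Distance Moves from the Extremes to the Boundary

It remains to see how $\mathcal M(\alpha)$ depends on the budget. Put
$$\eta(x)=\lambda(x)^2-(x^2+2)\mathbf 1_{\{x<0\}},\qquad K=-\phi_0\int_{-\infty}^\infty\eta(x)\,dx.$$
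For $x<0$ we have $\eta=-2h'-h^2$ and $h<1/\lambda<1/|x|$. The integral over $x<0$ is thus finite and less than $-2\lambda(0)$. For $x\ge0$ we have $0<\eta\le\psi$, so the integral over $x\ge0$ is at most $\lambda(0)$. Hence $\eta$ is integrable and $K>0$.

**Theorem 7.**

*(a) If $\alpha\le1/6$, then $\mathcal M(\alpha)=\{\sqrt3\}$: the optimal examples are extreme.*

*(b) Let $\alpha\uparrow2$ and $\zeta=(2-\alpha)/(2K)$. Uniformly over $m\in\mathcal M(\alpha)$, the distance from the boundary and the risk satisfy*
$$\frac m{\sqrt{12}}\sim\frac{\sqrt{\pi K}}4\,\zeta^{5/6},\qquad R^*(\alpha)\sim\sqrt{\frac K{4\pi}}\;\zeta^{1/6}.$$

*(c) If $t/d\to\alpha>2$, examples sufficiently close to the boundary achieve $R\to0$.*

Part (c) is a direct consequence of Wendel's theorem, included to complete the picture.

*Proof.* (a) We show that $\rho'>0$ on $(0,a_{\max}]$. Write $B=b^2$, so that $\partial_B=\frac12\partial_a^2$ on $L$ and $Q$. Lemma 4(a) gives
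$$Q_B=\mathbb E[\psi^2+\lambda\lambda'']\le2,\qquad|Q_a|\le2L,\qquad0\le L_B\le\tfrac12\mathbb Eh=\tfrac12(a+L).$$
Differentiating $B=\alpha Q$ yields $|B'(a)|\le2\alpha L/(1-2\alpha)\le L/2$. Also $Q\le\lambda(0)^2+2B\le2/\pi+Q/3$, so $L^2\le Q<1$.

For a solution with $m=M(a)\le\sqrt3$, (5) gives $\sigma^2\ge1-\alpha$ and $a=\alpha m^2L/\sigma^2\le\frac35L$. In particular $L_B\le\frac45L$. Therefore
$$\rho'/\alpha=L-a\Psi+aL_BB'\ge L-a\big(1+\tfrac25L^2\big)\ge\tfrac4{25}L>0.$$

(b) Let $\alpha\in[1,2)$ and $\varepsilon=1/\alpha-1/2$. We first expand $\rho$ as $b=b(a)\to\infty$, uniformly in $\alpha$. Write $x_-=\max(-x,0)$. The function $\lambda(x)-x_-$ lies in $(0,1)$ and vanishes at $\pm\infty$. By (10),
$$b/\sqrt2\le\sqrt Q\le b\,\big\|(Z+a/b)_-\big\|_2+1,$$
which forces $a/b\to0$. Then $L\ge(\phi_0-o(1))b$, and $\rho<1$ gives $ab=O(1)$.

For $X=a+bZ$, Taylor expansion in $a/b$ gives
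$$\mathbb EX_-^2=b^2/2-2\phi_0ab+O(b^{-2}),\qquad 2\,\mathbb P(X<0)=1+O(b^{-2}).$$
Dominated convergence gives $b\,\mathbb E\eta(X)\to-K$ and $L=\phi_0b+o(1)$. Hence
$$Q=\frac{b^2}2-2\phi_0ab+1-\frac{K+o(1)}b,\qquad aL=\phi_0ab+o(1/b).\tag{14}$$
Substituting $Q=(\frac12+\varepsilon)b^2$ and $2aL=(1+2\varepsilon)\rho$, we obtain
$$1-\rho=(1+o(1))\Big(\varepsilon b^2+\frac Kb\Big),\qquad\rho=(1+o(1))\,\alpha\phi_0ab.\tag{15}$$

The expansion (14) also holds at $a=0$. So every sufficiently large $b$ with $\varepsilon b^2\le1/2$ satisfies $\alpha Q(0,b)>b^2$, and hence equals $b(a)$ for some $a>0$. As $\varepsilon\to0$, this applies to $b_\varepsilon=(K/(2\varepsilon))^{1/3}$, the minimizer of $\varepsilon b^2+K/b$. At that point $1-\rho\sim3K/(2b_\varepsilon)$ and $M\to0$, so the point is feasible. Thus $1-\rho^*\le(1+o(1))\,3K/(2b_\varepsilon)\to0$.

Let $a^*$ be any maximizer and $b^*=b(a^*)$. We claim that $b^*\to\infty$. Suppose instead that $b^*<b_1$ along a subsequence, for a large constant $b_1$. For small $\varepsilon$, let $a_1<a^*$ satisfy $b(a_1)=b_1$. By (15), $\rho(a_1)$ stays away from $0$ and $1$, and $a_1$ stays away from $0$. So $M(a^*)\ge M(a_1)$ is bounded away from $0$.

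On the other hand, $\rho^*\le2a^*L(a^*,b_1)$, and $aL(a,b_1)\to0$ as $a\to\infty$. Since $\rho^*\to1$, the values $a^*$ are bounded. Then (11) gives $M(a^*)\to0$, a contradiction.

Now (15) applies at $b^*$. The ratio $x=b^*/b_\varepsilon$ satisfies $x^2/2+1/x\le3/2+o(1)$, so $x\to1$. Hence
$$b^*\sim\zeta^{-1/3},\qquad1-\rho^*\sim\frac{3K}{2b^*},\qquad a^*b^*\to\sqrt{\pi/2}.$$
By (11), $M(a^*)^2\sim\frac{3\pi K}4(b^*)^{-5}$. By (9), $R^*\sim\sqrt{(1-\rho^*)/(6\pi)}$. These are the stated rates.

(c) Use independent fair labels and a common margin $m$. By Wendel's theorem, the vectors $(y_i,z_i)\in\mathbb R^d$ lie in a common halfspace with probability $p_d\to0$. Otherwise there is $\kappa>0$, independent of $m$, with $\min_i\langle(y_i,z_i),v\rangle\le-\kappa|v|$ for all $v$. Every $w\in V$ then satisfies $mw_1\ge\kappa|(w_0,w_\perp)|$. So $\limsup_{m\to0}R\le p_d$, and for each $m$ some fixed labeling does at least as well as the average. $\square$

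**Corollary 8.** *For every $\alpha<2$ sufficiently close to $2$, no teaching sequence is asymptotically optimal both after $\lfloor d/6\rfloor$ examples and after $\lfloor\alpha d\rfloor$ examples.*

*Proof.* By Theorems 6 and 7(a), optimality at the first time puts mass at least $1/(6\alpha)$ on the margin $\sqrt3$ in every limiting law at the second time. By Theorems 6 and 7(b), an optimal law at the second time has no mass there. $\square$

This is where the two learners differ. For the axis-parallel learner, only the innermost pair matters in the relevant dimension, so early extreme examples cost nothing later. For general separators, the teacher must trade early performance against final performance.

## 4 Conclusion and Future Work

We removed the axis-parallel assumption from the teaching model of Khan, Zhu and Mutlu and determined the optimal risk and the optimal teachers in high dimension. The optimal examples remain symmetric, are extreme for small budgets, and reach the boundary for large ones. The passage takes $2d$ examples and ends with exponent $5/6$ for the distance and $1/6$ for the risk.

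Our results are asymptotic in $d$, and they do not cover $t/d\to2$ exactly. We have not proved that $\mathcal M(\alpha)$ is a single point, or that it decreases monotonically, for intermediate $\alpha$. The constant $1/6$ was not optimized. Corollary 8 also raises the question of which sequence is best when the teacher does not know when teaching will stop.

## References

[1] J. Barbier, W.-K. Chen, D. Panchenko, and M. Sáenz. Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936, 2021.

[2] Y. Bengio, J. Louradour, R. Collobert, and J. Weston. Curriculum learning. In *ICML*, 2009.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

[4] A. Y. Chen and A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469, 2026.

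[5] H. Cui, F. Mignacco, and F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.

[6] I. Derényi, T. Geszti, and G. Györgyi. Generalization in the programed teaching of a perceptron. *Physical Review E*, 50, 1994.

[7] E. Dohmatob, M. Pezeshki, and R. Askari-Hemmat. Why less is more (sometimes): A theory of data curation. arXiv:2511.03492, 2025.

[8] E. Gardner. The space of interactions in neural network models. *Journal of Physics A*, 21, 1988.

[9] S. Goldman and M. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 1995.

[10] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

[11] F. Khan, X. Zhu, and B. Mutlu. How do humans teach: On curriculum learning and teaching dimension. In *NIPS*, 2011.

[12] G. Kolossov, A. Montanari, and P. Tandon. Towards a statistical theory of data selection under weak supervision. In *ICLR*, 2024.

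[13] J. Liu and X. Zhu. The teaching dimension of linear learners. *Journal of Machine Learning Research*, 17, 2016.

[14] M. Mézard. The space of interactions in neural networks: Gardner's computation with the cavity method. *Journal of Physics A*, 22, 1989.

[15] S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7, 2018. arXiv:1511.09433.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[17] M. Sáenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091, 2026.

[18] M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. *Communications in Mathematical Physics*, 234, 2003.

[19] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

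[20] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, and A. S. Morcos. Beyond neural scaling laws: Beating power law scaling via data pruning. In *NeurIPS*, 2022.

[21] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11, 1962.
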